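# Sharp and Horizon-Free Policy Transfer with the Policy Similarity Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy similarity metric (PSM) transfers a policy to a new environment by copying, in each state, the behavior of the nearest source state. Agarwal et al. (2021) bound the resulting loss by $\frac{1+\gamma}{1-\gamma}$ times the distance from the start state to the source. We replace this factor by $\frac{1}{1-\gamma\kappa}$, where $\kappa\le 1$ measures how far from the source one action can leave the agent. When the earlier bound is non-vacuous at every state, our factor is at most $1+\gamma$, so the horizon disappears. We then allow approximate nearest neighbours and determine the exact worst-case loss for every discount, multiplicative error and additive error. No rule with the same information has a smaller worst-case loss, even with memory and randomization. Finally, we bound the loss of a learned embedding on unseen environments by its contrastive training loss.

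## 1 Introduction

An agent that has learned to jump over an obstacle should still jump correctly when the obstacle moves. One way to achieve this is to match each new state with a familiar state that calls for the same behavior. Agarwal et al. (2021) formalized this with the *policy similarity metric* (PSM). Their main theorem states that copying the nearest source state loses at most $\frac{1+\gamma}{1-\gamma}\delta(y)$, where $\delta(y)$ is the PSM distance from the start state $y$ to the source.

This guarantee has two weaknesses. First, PSM already sums errors over the whole future, yet the bound multiplies it by the horizon again. At $\gamma=0.99$ the factor is $199$. Second, it needs the exact nearest neighbour in every state. Finding that neighbour requires the target's optimal policy, so in practice PSM is replaced by a learned embedding, which the theorem does not cover.

We address both weaknesses. The earlier analysis charges a full horizon of loss for each mistake. But the loss after a mistake is itself a transfer loss, so the bound being proved can be applied to it. This gives the factor $\frac1{1-\gamma\kappa}$ (Theorem 1), for the same policy and with no added assumption. In particular, transfer is horizon-free if all target states lie within a fixed distance $\Delta<1$ of the source, and the threshold $1$ is sharp.

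We next consider neighbours that are nearest only up to a factor $C$ and an additive error $\eta$. We give a formula for the worst-case loss (Theorem 2) and show that it is the exact minimax value over all transfer rules (Theorem 3). For stochastic policies, any $C>1$ changes the dependence on the distance from $\delta$ to $\delta\log(1/\delta)$. For deterministic policies it stays linear (Proposition 1). Lastly, we prove a guarantee for embeddings trained with the contrastive loss of Agarwal et al., under which the deployed policy needs no access to the target's optimal policy (Theorem 4).

## 2 Preliminaries

We consider a source and a target Markov decision process (MDP). They have finite state spaces $\mathcal X$ and $\mathcal Y$, a common finite action space, and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ for the horizon.

Each MDP has a stationary reference policy, denoted $\pi^*$ in both. Usually it is optimal, but our upper bounds need neither optimality nor uniqueness. They therefore also cover entropy-regularized and learned policies, which are typically stochastic.

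The **policy similarity metric** is the unique solution of

$$d^*(x,y)=TV\big(\pi^*(x),\pi^*(y)\big)+\gamma\,\mathcal W_1(d^*)\big(P^{\pi^*}(\cdot\,|\,x),P^{\pi^*}(\cdot\,|\,y)\big).$$

Here $TV$ is total variation distance, and $\mathcal W_1(d)$ is the least expected value of $d$ over couplings of its two arguments. For $y\in\mathcal Y$, let $\delta(y)=\min_{x\in\mathcal X}d^*(x,y)$ and let $\tilde x_y$ be a minimizer. The nearest-neighbour policy is $\tilde\pi(y)=\pi^*(\tilde x_y)$.

The **transfer loss** of a policy $\pi$ in the target is

$$L^\pi(y)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,TV\big(\pi(Y_t),\pi^*(Y_t)\big)\Big]\in[0,H],$$

where $Y_0=y$ and the trajectory follows $\pi$. Theorem 1 of Agarwal et al. (2021) is

$$L^{\tilde\pi}(y)\le\frac{1+\gamma}{1-\gamma}\,\delta(y).\tag{1}$$

Bounds on $L^\pi$ also control return. By the performance difference lemma (Kakade & Langford, 2002), $V^{\pi^*}-V^\pi\le\omega L^\pi$, where $\omega$ is the largest difference between two action values of $\pi^*$ at the same state.

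For $h:\mathcal Y\to\mathbb R$, we write $P_ah(y)=\sum_{y'}P(y'|y,a)h(y')$. We define $P^\pi h$ in the same way and abbreviate $P^{\pi^*}$ to $P^*$.

## 3 Horizon-Free Policy Transfer

The cost of a mistake depends on whether it takes the agent to states that the source covers poorly. To measure this, let

$$u=\min\{1,\delta\},\qquad \kappa=\max_{y,a}P_au(y)\in[0,1].$$

An agent may need several steps to return to familiar states. We therefore also define $\kappa_k=\max_{y,a}P_a(P^{\tilde\pi})^{k-1}u(y)$ for $k\ge1$, so that $\kappa_1=\kappa$.

**Theorem 1** (Transfer with exact neighbours). *For every $y\in\mathcal Y$,*

$$L^{\tilde\pi}(y)\le\frac{\min\{1,\delta(y)\}}{1-\gamma\kappa}.$$

*More generally, for every $k\ge1$,*

$$L^{\tilde\pi}(y)\le\frac{1+\gamma+\dots+\gamma^{k-1}}{1-\gamma^k\kappa_k}\,\min\{1,\delta(y)\}.$$

All proofs are in Appendix A. Since $\kappa\le1$, the first bound improves on (1) by a factor of at least $1+\gamma$ on every instance. If $\kappa_k<1$, the second factor is at most $k/(1-\kappa_k)$. Bounding $\kappa$ by $\max_y\delta(y)$ gives a statement in terms of PSM alone.

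**Corollary 1.** *If $\delta\le\Delta\le1$ on $\mathcal Y$, then $L^{\tilde\pi}(y)\le\delta(y)/(1-\gamma\Delta)$. In particular, if (1) is below the trivial bound $H$ at every state, then*

$$L^{\tilde\pi}(y)\le(1+\gamma)\,\delta(y).$$

The last claim is the case $\Delta=1/(1+\gamma)$, and it improves (1) by the full factor $H$. Theorem 3 below shows that the worst loss over instances with $\delta\le\Delta\le 1$ is exactly $\Delta/(1-\gamma\Delta)$. This stays bounded as $\gamma\to1$ if and only if $\Delta<1$.

Corollary 1 matters mainly for stochastic policies, because for deterministic ones $\Delta<1$ already forces zero loss. Theorem 1 is informative in both cases (Section 6).

## 4 Transfer with Approximate Neighbours

Fix $C\ge1$ and $\eta\in[0,1)$. We call $f:\mathcal Y\to\mathcal X$ a **$(C,\eta)$-matching** if

$$d^*(f(y),y)\le C\,\delta(y)+\eta\qquad\text{for all }y,$$

and we transfer with $\pi_f(y)=\pi^*(f(y))$. Nearest neighbours under any $\hat d$ with $d^*\le\hat d\le Cd^*+\eta$ form such a matching. This covers embeddings of distortion $C$. After adding a constant, it also covers estimates of PSM with uniform error $\eta/2$.

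### 4.1 The worst-case loss

Put $\theta=(1-\eta)/C$. At distance $\theta$ from the source, a matching may already choose an entirely wrong action. In this section we let $u=\min\{\theta,\delta\}$, and we let $\kappa\in[0,\theta]$ be any number such that

$$P_au(y)\le\kappa\qquad\text{for all }y,a.\tag{2}$$

The choice $\kappa=\theta$ is always valid. Define

$$q=\gamma(1-\eta),\qquad g_k=1+\gamma(C-1)\kappa\,\frac{1-q^k}{1-q}\quad(0\le k\le\infty),$$

and, for $v\in[0,\theta]$,

$$\Psi(v)=\frac{1}{1-\gamma\kappa}\Big[\,Cv+H\eta\,g_\infty+(C-1)\sum_{k\ge1}\min\{v\,g_k,\ \kappa q^k\}\Big].\tag{3}$$

**Theorem 2** (Transfer with approximate neighbours). *For every $(C,\eta)$-matching $f$ and every $y\in\mathcal Y$,*

$$L^{\pi_f}(y)\le\Psi\big(\min\{\theta,\delta(y)\}\big).$$

At $(C,\eta)=(1,0)$ this is the first bound of Theorem 1.

One might hope to do better than copying the matched state. We define a **transfer rule** as any randomized procedure that chooses an action distribution $\mu_t$ at time $t$ from:

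- the source MDP, its policy, and the parameters $\gamma,C,\eta,\kappa$;
- the values $f(y)$, $\delta(y)$ and $d^*(f(y),y)$ for all $y\in\mathcal Y$;
- the states $Y_0,\dots,Y_t$, the past actions and rewards, and the past answers $\pi^*(Y_0),\dots,\pi^*(Y_{t-1})$.

Its loss is $\mathbb E\sum_t\gamma^tTV(\mu_t,\pi^*(Y_t))$.

**Theorem 3** (Minimax optimality). *Fix $\gamma,C,\eta$, numbers $\kappa,v_0\in[0,\theta]$, and $\xi>0$. For every transfer rule there are a source and a target with optimal reference policies, a $(C,\eta)$-matching, and a start state $y$ such that:*

1. *$\delta(y)=v_0$, condition (2) holds, and $\delta\le\max\{v_0,\kappa\}$ on $\mathcal Y$;*
2. *the loss of the rule from $y$ is at least $\Psi(v_0)-\xi$.*

*This remains true if the rule also receives a worst-case table $\hat d$ on $\mathcal X\times\mathcal Y$ with $d^*\le\hat d\le(2C-1)d^*+2\eta$.*

Thus $\Psi$ is the exact minimax loss given the matching, and copying attains it. For $(C,\eta)=(1,0)$ the table is $d^*$ itself. Hence the bound $u/(1-\gamma\kappa)$ cannot be improved even with all source-to-target distances in hand.

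### 4.2 Effect of distortion

**Uniformly covered targets.** If $\delta\le\Delta\le\theta$ everywhere, we may take $\kappa=\Delta$. The worst loss is then exactly

$$\Psi(\Delta)=\frac{\Delta+H\big((C-1)\Delta+\eta\big)}{1-\gamma\Delta}.$$

The horizon multiplies only the error of the matching.

**Small distances.** Let $\eta=0$, $C>1$ and $\kappa>0$. Since $1\le g_k\le g_\infty$, the minimum in (3) switches to its second argument at $k=\log(1/v)/\log(1/\gamma)+O(1)$. The terms after the switch sum to $O(v)$, and $g_k\to g_\infty$. Hence

$$\Psi(v)\sim\frac{(C-1)\,g_\infty}{(1-\gamma\kappa)\log(1/\gamma)}\;v\log\frac1v\qquad(v\to0).$$

So no bound linear in $\delta$, such as (1), survives any distortion $C>1$. When $\kappa=\theta$ we have $g_\infty/(1-\gamma\kappa)=H$, and the coefficient is of order $(C-1)H^2$ as $\gamma\to1$.

**Deterministic policies.** The instances in Theorem 3 use stochastic policies and many actions. Stochastic policies are necessary for the logarithm.

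**Proposition 1.** *If $\pi^*$ is deterministic in both MDPs, then every $(C,\eta)$-matching satisfies*

$$L^{\pi_f}(y)\le\frac{\min\{\theta,\delta(y)\}}{\theta-\gamma\kappa}\le\frac{C\,\delta(y)}{(1-\eta)(1-\gamma)}.$$

## 5 Transfer with Contrastive Metric Embeddings

A learned embedding is usually accurate only on average, so it need not give a good matching in every state. We therefore bound its transfer loss directly by its training objective.

Let $s(x,y)$ be a similarity score, such as the cosine similarity of two embeddings. The deployed policy is $\pi_s(y)=\pi^*(\arg\max_{x\in\mathcal X}s(x,y))$, with ties broken in a fixed way. It uses only $s$ and the source policy.

With $\beta,\lambda>0$ and $\Gamma=\exp(-d^*/\beta)$, the contrastive loss of Agarwal et al. (2021), with candidate set $\mathcal X$, is

$$\ell_s(y)=\log\Bigg(1+\sum_{x\ne\tilde x_y}\frac{(1-\Gamma(x,y))\,e^{\lambda s(x,y)}}{\Gamma(\tilde x_y,y)\,e^{\lambda s(\tilde x_y,y)}}\Bigg).$$

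Put $\zeta=\log(2-e^{-1/\beta})$. This constant exceeds $0.69$ when $\beta\le0.1$, the range used in their experiments.

**Theorem 4** (Transfer with learned embeddings).

*(a) For any $s$, let $u_s=\min\{1,\ \delta+\zeta^{-1}\sum_{t\ge0}\gamma^t(P^*)^t\ell_s\}$. Then*

$$L^{\pi_s}(y)\le\frac{u_s(y)}{1-\gamma\max_{y',a}P_au_s(y')}.$$

*(b) Fix the source, a finite class $\mathcal F$ of scores, and a distribution $\rho$ over pairs of a target MDP and a start state. Draw $N$ independent pairs from $\rho$, and one trajectory $(Y^n_t)_{t\ge0}$ of $\pi^*$ from each. With probability at least $1-p$, every $s\in\mathcal F$ satisfies*

$$(1-\gamma)\,\mathbb E_\rho L^{\pi_s}\le\mathbb E_\rho\,\delta+\frac4N\sum_{n=1}^N\min\Big\{1,\frac1\zeta\sum_{t\ge0}\gamma^t\ell_s(Y_t^n)\Big\}+\frac{4\log(|\mathcal F|/p)}{N}.$$

Part (b) is a zero-shot guarantee, since PSM is computed only on the training environments. Its sampling term does not depend on the horizon or on the number of states.

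## 6 A Two-Action Task: A Case Study

**Task description.** The actions are *right* and *jump*. In each state one action earns reward $1$ and the other earns $0$, so the optimal policy is unique and deterministic. Fix $0\le r\le p\le1$. The target has three states:

- The goal $g$ is absorbing, and *right* is optimal there.
- At the obstacle $z$, *jump* is optimal and leads to $g$. The action *right* stays at $z$ with probability $p$ and otherwise leads to $g$.
- At the start $y_0$, *right* is optimal. Both actions lead to $z$ with probability $r$ and otherwise to $g$.

**Exact neighbours.** Let the source be one absorbing state $x_0$ that plays *right*. Then $\delta(g)=0$, $\delta(z)=1$, $\delta(y_0)=\gamma r$ and $\kappa=p$. The losses are

$$L(g)=0,\qquad L(z)=\frac1{1-\gamma p},\qquad L(y_0)=\frac{\gamma r}{1-\gamma p}.$$

So the first bound of Theorem 1 is an equality in every state, for every $\gamma$ and $\kappa$. For $\gamma=0.99$ and $p=1/2$, its factor is below $2$, against $199$ in (1).

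**Approximate neighbours.** Let $\theta<1$ and $\gamma\ge1/2$, so that $\theta\le\gamma H$. Add three source states with action-independent transitions:

- $x_1$ plays *jump*, and moves to $x_2$ with probability $\theta/(\gamma H)$ and otherwise to $x_0$.
- $x_2$ plays *jump* and is absorbing.
- $x_3$ plays *right*, and moves to $x_1$ with probability $r$ and otherwise to $x_0$.

The distances from $z$ to $x_0,x_1,x_2$ are $1,\theta,\gamma H$, and its distance to $x_3$ is at least $1$. Hence $\delta(z)=\theta$, $\delta(y_0)=d^*(x_3,y_0)=\gamma r\theta$, and (2) holds with $\kappa=p\theta$.

Since $C\theta+\eta=1$, the map $f(g)=f(z)=x_0$, $f(y_0)=x_3$ is a $(C,\eta)$-matching. Its losses are those displayed above, so the first bound of Proposition 1 is an equality.

## 7 Related Work

The closest work is Agarwal et al. (2021), who built PSM on bisimulation metrics (Ferns et al., 2004; Castro, 2020). The metric, the transfer scheme and the contrastive loss are theirs, and our Lemma 1 isolates the idea behind their Lemma 3. We know of no later improvement of (1).

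Other transfer bounds use reward-based metrics (Castro & Precup, 2010; Tao et al., 2025a,b). For an optimal source policy, Tao et al. bound the regret by $\frac2{1-\gamma}\max_y d(f(y),y)$, where $d$ is their generalized bisimulation metric. Kemertas & Aumentado-Armstrong (2021) allow encoder error in value bounds for state aggregation. These results concern different metrics and do not control the PSM transfer loss.

Our analysis also draws on imitation learning. The compounding-error argument of Ross & Bagnell (2010), combined with Lemma 1, yields the case $\kappa=1$ of Theorem 1. The parameter $\kappa$ resembles the recoverability constant of Ross et al. (2011), which is our $\omega$. That constant converts on-policy errors into lost return, whereas $\kappa$ bounds the on-policy errors themselves. Hiding the expert's action is a standard device for lower bounds (Rajaraman et al., 2020). Theorem 4(b) uses a stopping argument in the spirit of the horizon-free analysis of behavior cloning by Foster et al. (2024). Nachum & Yang (2021) prove imitation guarantees for a different contrastive objective, based on transition dynamics.

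Two further tools are borrowed. The self-bounding step in Lemma 3 is analogous to the lemma of Khas'minskii (1959), in which an additive functional with expectation uniformly below $1$ has a bounded exponential moment. Tracking the overlap of two kernels is the method by which Lobel & Parr (2024) obtain a tight simulation lemma. At $v=0$ and $\kappa=\theta$, formula (3) reduces to $H\eta/(1-q)$, which is their bound with reward error and total variation error both equal to $\eta$.

## 8 Conclusion

We determined the worst-case loss of PSM transfer for exact and approximate neighbours, and showed that copying the matched state is minimax optimal. The horizon factor in the original guarantee vanishes when the target stays within a fixed distance below $1$ of the source. It cannot be removed at distance $1$, and it returns through errors in the matching. Our results concern finite MDPs and total variation. The version of PSM that compares the means of continuous actions needs a separate analysis.

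# Appendix

## A Proofs

The proofs share three conventions.

- Inequalities between functions on $\mathcal Y$ are pointwise.
- For the policy $\pi$ under discussion, $\varepsilon(y)=TV(\pi(y),\pi^*(y))$ and $L=L^\pi$. Thus $L=\varepsilon+\gamma P^\pi L$.
- *Comparison* refers to the following fact. If $M$ is substochastic and $h\le r+\gamma Mh$, then iterating gives $h\le\sum_t\gamma^tM^tr$. The same holds with both inequalities reversed.

**Lemma 1.** *For all $x\in\mathcal X$ and $y\in\mathcal Y$,*

$$d^*(x,y)\ge TV(\pi^*(x),\pi^*(y))+\gamma P^*\delta(y).$$

*In particular, $\gamma P^*\delta\le\delta$.*

*Proof.* Under any coupling of the successor states $X'$ and $Y'$, we have $d^*(X',Y')\ge\delta(Y')$, because $X'\in\mathcal X$. So the Wasserstein term is at least $P^*\delta(y)$. For the last claim take $x=\tilde x_y$. ∎

**Lemma 2.** *For a policy $\pi$, define the overlap kernel*

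$$O(y'|y)=\sum_a\min\{\pi(a|y),\pi^*(a|y)\}\,P(y'|y,a).$$

*Then $O\le P^*$ entrywise, $O\mathbf 1=1-\varepsilon$, and every function $h$ satisfies*

$$P^\pi h\le Oh+\varepsilon\max_{y,a}P_ah(y).$$

*Proof.* The minima are at most $\pi^*(a|y)$ and sum to $1-\varepsilon(y)$. Row $y$ of $P^\pi-O$ is a combination of the distributions $P(\cdot|y,a)$, with nonnegative weights summing to $\varepsilon(y)$. ∎

**Lemma 3.** *Let $\pi$ be a policy, and let $w\ge0$ satisfy $w\ge\varepsilon+\gamma P^*w$. Put $u=\min\{1,w\}$ and $\kappa_k=\max_{y,a}P_a(P^\pi)^{k-1}u(y)$. Then for every $k\ge1$,*

$$L\le\frac{1+\gamma+\dots+\gamma^{k-1}}{1-\gamma^k\kappa_k}\,u.$$

*Proof.* By Lemma 2, $\varepsilon+\gamma Ou$ is at most $\varepsilon+\gamma P^*w\le w$. It is also at most $\varepsilon+\gamma(1-\varepsilon)\le1$. Hence $u\ge\varepsilon+\gamma Ou$.

Let $\Lambda=1+\gamma\max_{y,a}P_aL(y)$, and note that $\Lambda\le H$. Lemma 2 gives $L\le\Lambda\varepsilon+\gamma OL$. By comparison,

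$$L\le\Lambda\sum_{t\ge0}\gamma^tO^t\varepsilon\le\Lambda u.\tag{A.1}$$

We now use (A.1) to bound $\Lambda$. Unrolling $k-1$ steps and using $\varepsilon\le1$,

$$L\le\sum_{t=0}^{k-2}\gamma^t+\gamma^{k-1}(P^\pi)^{k-1}L\le\sum_{t=0}^{k-2}\gamma^t+\gamma^{k-1}\Lambda\,(P^\pi)^{k-1}u.$$

Substituting in the definition of $\Lambda$ gives $\Lambda\le\sum_{t=0}^{k-1}\gamma^t+\gamma^k\kappa_k\Lambda$. Solve for $\Lambda$ and apply (A.1). ∎

**Proof of Theorem 1.** Lemma 1 with $x=\tilde x_y$ shows that $w=\delta$ satisfies the hypothesis of Lemma 3 for $\pi=\tilde\pi$. ∎

### A.1 Approximate neighbours

Write $c=C-1$. For $n\ge0$, let

$$S_n=\sum_{k=0}^{n-1}q^k,\qquad A_n=H\eta+c\kappa(H-S_n),\qquad B_n=1+c\sum_{k=0}^{n-1}g_k.$$

In this notation $g_n=1+\gamma c\kappa S_n$, $g_0=1$ and $B_1=C$.

**Lemma 4.** *For $n\ge0$,*

$$g_n=1+\gamma(A_0-A_n),\quad A_{n+1}=\gamma A_n+\eta g_n,\quad B_{n+1}=B_n+cg_n,\quad B_n\ge g_n.$$

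*Moreover, $(1-\gamma\kappa)\Psi(v)=\inf_{n\ge1}(A_n+B_nv)$.*

*Proof.* The first and third identities follow from the definitions. For the second, use $\gamma H=H-1$ and $S_{n+1}=1+qS_n$:

$$\gamma A_n+\eta g_n=H\eta+c\kappa(H-1-qS_n)=A_{n+1}.$$

Also $B_n\ge1+cn\ge g_n$, because $g_k\ge1$, $S_n\le n$ and $\gamma\kappa\le1$.

For the last claim, $H-S_\infty=\gamma\eta HS_\infty$ gives $H\eta+c\kappa(H-S_\infty)=H\eta g_\infty$. Therefore, for $n\ge1$,

$$A_n+B_nv=Cv+H\eta g_\infty+c\Big[\sum_{k=1}^{n-1}vg_k+\sum_{k\ge n}\kappa q^k\Big].$$

The sequence $vg_k$ is nondecreasing and $\kappa q^k$ is nonincreasing. So the infimum of the bracket over $n$ is $\sum_{k\ge1}\min\{vg_k,\kappa q^k\}$. ∎

**Proof of Theorem 2.** Take $\pi=\pi_f$, $u=\min\{\theta,\delta\}$ and $m=\gamma Ou$. We first show that

$$m\le u,\qquad\varepsilon+m\le Cu+\eta.\tag{A.2}$$

The first inequality holds because $m\le\gamma P^*\delta\le\delta$ and $m\le\theta$. Where $\delta\le\theta$, the second follows from Lemma 1 with $x=f(y)$. Where $\delta>\theta$, its right side equals $1$, and $\varepsilon+m\le\varepsilon+(1-\varepsilon)\theta\le1$.

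Let $\bar L=(1-\gamma\kappa)L$. By Lemma 4, it suffices to prove that $\bar L\le A_n+B_nu$ for all $n\ge1$. We use induction on $n$.

*Base case.* Lemma 2 and (2) give $\gamma P^\pi u\le m+\gamma\kappa\varepsilon$. Together with (A.2), this yields

$$(1-\gamma\kappa)\varepsilon\le(u-\gamma P^\pi u)+cu+\eta.$$

Apply $\sum_t\gamma^t(P^\pi)^t$ to both sides. The first term telescopes to $u$, and (2) gives $(P^\pi)^tu\le\kappa$ for $t\ge1$. Hence

$$\bar L\le u+c(u+\gamma H\kappa)+H\eta=A_1+B_1u.$$

*Inductive step.* The base case implies $P_a\bar L\le A_1+C\kappa=A_0+\kappa$. By Lemma 2,

$$\bar L=(1-\gamma\kappa)\varepsilon+\gamma P^\pi\bar L\le(1+\gamma A_0)\,\varepsilon+\gamma O\bar L.$$

If $\bar L\le A_n+B_nu$, then Lemma 4 and (A.2) give

$$\begin{aligned}
\bar L&\le(1+\gamma A_0)\varepsilon+\gamma(1-\varepsilon)A_n+B_nm\\
&=\gamma A_n+g_n(\varepsilon+m)+(B_n-g_n)m\\
&\le\gamma A_n+g_n(Cu+\eta)+(B_n-g_n)u\\
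&=A_{n+1}+B_{n+1}u.
\end{aligned}$$

This completes the induction. ∎

**Proof of Proposition 1.** Here $\varepsilon\in\{0,1\}$. Where $\varepsilon=0$, we have $\gamma P^\pi u=m\le u$. Where $\varepsilon=1$, (A.2) forces $u=\theta$, so $u-\gamma P^\pi u\ge\theta-\gamma\kappa$. In both cases

$$(\theta-\gamma\kappa)\,\varepsilon\le u-\gamma P^\pi u.$$

Comparison gives the first bound, and $\kappa\le\theta$ gives the second. ∎

### A.2 The lower bound

**Proof of Theorem 3.** We construct a chain of distances on which the induction above is tight, realize it with a pair of MDPs, and then hide the correct actions from the rule.

*Step 1: the chain of levels.* Call $v\in[0,\theta]$ *low* if $v<\gamma\kappa(1-cv-\eta)$. Define

$$(\varepsilon_v,\,v^+)=\begin{cases}\Big(cv+\eta,\ \dfrac{v}{\gamma(1-cv-\eta)}\Big)&\text{if $v$ is low},\\[3mm]\Big(\dfrac{Cv+\eta-\gamma\kappa}{1-\gamma\kappa},\ \kappa\Big)&\text{otherwise}.\end{cases}$$

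Rearranging shows that $v$ is low exactly when the first expression for $\varepsilon_v$ exceeds the second. So $\varepsilon_v$ is the larger of the two. It is therefore nondecreasing in $v$ and lies in $[0,1]$.

Put $\alpha_v=\varepsilon_v-cv-\eta\in[0,\varepsilon_v]$. In both cases $v^+\le\kappa$, and

$$\alpha_v+\gamma(1-\varepsilon_v)v^+=v,\qquad\varepsilon_v+\gamma(1-\varepsilon_v)v^+=Cv+\eta.\tag{A.3}$$

The *levels* are $\kappa$ and the iterates $v_0,v_0^+,v_0^{++},\dots$. There are finitely many of them. Indeed, a low $v>0$ has $v^+\ge v/\gamma$, a low $v=0$ has $v^+=0$, and $\kappa$ is not low.

Let $V$ be the solution, on the levels, of

$$V(v)=\varepsilon_v+\gamma\varepsilon_vV(\kappa)+\gamma(1-\varepsilon_v)V(v^+).\tag{A.4}$$

Then $0\le V\le H$ and $V(\kappa)=H\varepsilon_\kappa$. Every level reachable from $v^+$ is at most $\kappa$, so monotonicity of $\varepsilon_v$ gives $V(v^+)\le V(\kappa)$.

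We claim that $V(v_0)\ge\Psi(v_0)$. Put $\bar V=(1-\gamma\kappa)V$, so that $\bar V(\kappa)=A_0+\kappa$. If $v$ is not low, then

$$\bar V(v)=Cv+\eta-\gamma\kappa+\gamma(A_0+\kappa)=A_1+B_1v.$$

If $v$ is low, then $\bar V(v)=(1+\gamma A_0)\varepsilon_v+\gamma(1-\varepsilon_v)\bar V(v^+)$. In this case $\bar V(v^+)=A_n+B_nv^+$ implies

$$\bar V(v)=\gamma A_n+g_n(cv+\eta)+B_nv=A_{n+1}+B_{n+1}v.$$

So $\bar V(v_0)=A_n+B_nv_0$ for some $n\ge1$, unless $v_0=0$ is low. In that remaining case, $\bar V(0)$ is the fixed point of the contraction $A\mapsto(1+\gamma A_0)\eta+qA$. This map sends $A_n$ to $A_{n+1}$, so $\bar V(0)=\lim_nA_n$. The claim now follows from Lemma 4.

*Step 2: the MDPs.* Fix an integer $K$. Each level $v$ has its own actions $a_{v,j}$ and $b_{v,j}$, for $j\in\mathbb Z_K$. There is one further action $a_\bot$. Let $U_v$ be the uniform distribution on $\{a_{v,j}\}_j$, and let

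$$I_{v,i}=\{i+1,\dots,i+\lfloor\varepsilon_vK\rfloor\}\subseteq\mathbb Z_K.$$

Let $p_{v,i}$ put mass $\varepsilon_v$ on $b_{v,i}$ and spread the remaining mass, if any, evenly over $\{a_{v,j}:j\notin I_{v,i}\}$. Each of these actions receives at most $1/K$. Hence $TV(p_{v,i},U_v)=\varepsilon_v$.

The target has an absorbing state $y_\bot$ that plays $a_\bot$, and states $y_{v,i}$ with $\pi^*(y_{v,i})=p_{v,i}$. *Moving to level $v$* means moving to $y_{v,i}$ with a fresh uniform index $i$. From $y_{v,i}$:

- action $b_{v,i}$ leads to $y_\bot$;
- each action $a_{v,j}$ with $j\notin I_{v,i}$ moves to level $v^+$;
- every other action moves to level $\kappa$.

The source has an absorbing state $x_\bot$ that plays $a_\bot$, states $\bar x_v$ that play $U_v$, and states $x_{v,i}$ that play

$$\Big(1-\frac{\alpha_v}{\varepsilon_v}\Big)p_{v,i}+\frac{\alpha_v}{\varepsilon_v}U_v,$$

where $0/0=0$. From $\bar x_v$ or $x_{v,i}$, every action leads to $x_\bot$ with probability $\varepsilon_v$, and otherwise to $x_{v^+,j}$ with $j$ uniform.

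In both MDPs, the reward is $1$ on the support of $\pi^*$ and $0$ elsewhere, so $\pi^*$ is optimal. We set $f(y_\bot)=x_\bot$ and $f(y_{v,i})=\bar x_v$.

*Step 3: the distances.* Define $\operatorname{lev}(y_{v,i})=v$ and $\alpha(y_{v,i})=\alpha_v$, with both functions equal to zero at $y_\bot$. By (A.3), $\operatorname{lev}=\alpha+\gamma P^*\operatorname{lev}$.

No source state puts more than $\varepsilon_v-\alpha_v$ on $b_{v,i}$. So every source state's action distribution is at total variation distance at least $\alpha_v$ from $p_{v,i}$. Lemma 1 gives $\delta\ge\alpha+\gamma P^*\delta$, and comparison gives $\delta\ge\operatorname{lev}$.

Conversely, let $\phi(y_{v,i})=x_{v,i}$, $\phi(y_\bot)=x_\bot$ and $D(y)=d^*(\phi(y),y)$. The action distributions at $\phi(y)$ and $y$ are at distance $\alpha(y)$, and $(\phi(Y'),Y')$ is a coupling of their successors. Thus $D\le\alpha+\gamma P^*D$, so $D\le\operatorname{lev}$. Since $\delta\le D$, we get $\delta=D=\operatorname{lev}$.

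Every action leads to $y_\bot$ or to a level at most $\kappa$. This proves item 1 for any start state of level $v_0$. The same coupling and (A.3) give

$$d^*(\bar x_v,y_{v,i})\le\varepsilon_v+\gamma(1-\varepsilon_v)v^+=Cv+\eta,$$

so $f$ is a $(C,\eta)$-matching.

The distribution $P^*(\cdot|y_{v,i})$ does not depend on $i$. Hence $d^*(x,y_{v,i})$ can depend on $i$ only through its total variation term. That term varies with $i$ only if $x=x_{v,j}$ for some $j$. In that case it lies in $[\alpha_v,2\varepsilon_v-\alpha_v]$, by convexity and $TV(p_{v,j},p_{v,i})\le2\varepsilon_v$. This interval has length $2(cv+\eta)$, and $v\le d^*(x,y_{v,i})$. Therefore the table

$$\hat d(x,y_{v,i})=\max_jd^*(x,y_{v,j}),\qquad\hat d(x,y_\bot)=d^*(x,y_\bot)$$

satisfies $d^*\le\hat d\le(2C-1)d^*+2\eta$. Each of $f(y)$, $\delta(y)$, $d^*(f(y),y)$ and $\hat d(\cdot,y)$ is constant on each level.

*Step 4: one step with an unknown index.* Extend $V$ to states by $V(y_{v,i})=V(v)$ and $V(y_\bot)=0$. For an action distribution $\mu$, let

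$$h(\mu,y)=TV(\mu,\pi^*(y))+\gamma\sum_a\mu(a)P_aV(y)\in[0,H].$$

Fix $\mu$ and $v$, and let $i$ be uniform. Then $\mathbb E_i\,TV(\mu,p_{v,i})\ge\varepsilon_v-\mathbb E_i\,\mu(b_{v,i})\ge\varepsilon_v-1/K$.

An action $a_{v,j}$ has $j\notin I_{v,i}$ with probability at most $1-\varepsilon_v+1/K$. It then moves to level $v^+$, and otherwise to level $\kappa$. Any other action moves to level $\kappa$ with probability at least $1-1/K$. Since $0\le V(v^+)\le V(\kappa)\le H$, every action $a$ satisfies

$$\mathbb E_i\,P_aV(y_{v,i})\ge\varepsilon_vV(\kappa)+(1-\varepsilon_v)V(v^+)-H/K.$$

By (A.4) and $1+\gamma H=H$,

$$\mathbb E_i\,h(\mu,y_{v,i})\ge V(v)-H/K.\tag{A.5}$$

*Step 5: hiding the index.* Permute the names of the target states uniformly at random within each level, and start from a uniform state of level $v_0$. By Step 3, the information given to the rule in advance does not depend on this naming.

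Fix $t$ and suppose $Y_t\ne y_\bot$. Condition on the rule's internal randomness, the past actions, the identities and names of $Y_0,\dots,Y_{t-1}$, and the level of $Y_t$. Then $Y_t$ is uniform on its level. Independently, the naming is uniform among those that agree with the names already seen.

Now reveal the name of $Y_t$, which determines $\mu_t$. With probability at most $t/K$, this name has been seen before. Otherwise $Y_t$ is uniform on the unvisited states of its level, and this distribution is within total variation $t/K$ of uniform on the whole level. Since $0\le h\le H$, (A.5) gives

$$\mathbb E\,h(\mu_t,Y_t)\ge\mathbb E\,V(Y_t)-(1+2t)H/K.$$

Here we also used $h\ge0=V$ at $y_\bot$.

The left side equals $\mathbb E\,TV(\mu_t,\pi^*(Y_t))+\gamma\,\mathbb E\,V(Y_{t+1})$. Multiply by $\gamma^t$ and sum over $t$. The terms in $V$ telescope, and $\sum_t\gamma^t(1+2t)\le3H^2$. So the expected loss is at least

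$$V(v_0)-3H^3/K\ \ge\ \Psi(v_0)-3H^3/K.$$

Some naming and some start state attain at least this average. Taking $K\ge3H^3/\xi$ proves item 2. ∎

### A.3 Learned embeddings

**Proof of Theorem 4.** Take $\pi=\pi_s$, and let $\tilde\varepsilon(y)=TV(\tilde\pi(y),\pi^*(y))$. We first show that

$$\varepsilon\le\tilde\varepsilon+\ell_s/\zeta.\tag{A.6}$$

Let $x$ be the source state selected at $y$. If $x=\tilde x_y$, then (A.6) follows from $\ell_s\ge0$. Otherwise, keep only the term of $x$ in $\ell_s(y)$. Using $s(x,y)\ge s(\tilde x_y,y)$, $\Gamma\le1$ and $d^*(x,y)\ge\varepsilon(y)$, we obtain

$$\ell_s(y)\ge\log\big(2-e^{-\varepsilon(y)/\beta}\big)\ge\zeta\,\varepsilon(y).$$

The last step holds because $r\mapsto\log(2-e^{-r/\beta})$ is concave on $[0,1]$, with endpoint values $0$ and $\zeta$.

*Part (a).* Lemma 1 gives $\delta\ge\tilde\varepsilon+\gamma P^*\delta$. By (A.6), the function $w=\delta+\zeta^{-1}\sum_t\gamma^t(P^*)^t\ell_s$ therefore satisfies $w\ge\varepsilon+\gamma P^*w$. Apply Lemma 3 with $k=1$.

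*Part (b).* Fix a target and a start state $y$, and let $(Y_t,a_t)$ follow $\pi^*$. Using fresh randomness, flag step $t$ with probability

$$1-\min\{1,\ \pi(a_t|Y_t)/\pi^*(a_t|Y_t)\}.$$

Given $Y_0,\dots,Y_t$, step $t$ is flagged with probability $\varepsilon(Y_t)$. Unflagged transitions have kernel $O$. So the first flagged time $\tau$ satisfies $\Pr(\tau=t)=O^t\varepsilon(y)$. By (A.1) and $\Lambda\le H$,

$$(1-\gamma)L(y)\le\mathbb E\,\gamma^\tau,\qquad\text{where }\gamma^\infty=0.$$

Let $G_s=\min\{1,\zeta^{-1}\sum_t\gamma^t\ell_s(Y_t)\}$. Let $\sigma$ be the first $t$ with $\zeta^{-1}\sum_{k\le t}\gamma^k\ell_s(Y_k)>1$, or $\infty$ if there is none. Then

$$\gamma^\tau\le\mathbf 1\{\sigma<\infty\}+\sum_{t<\sigma}\gamma^t\,\mathbf 1\{\text{step $t$ is flagged}\}.$$

The event $\{t<\sigma\}$ is determined by $Y_0,\dots,Y_t$. Taking expectations and using (A.6),

$$\mathbb E\,\gamma^\tau\le\Pr(\sigma<\infty)+\mathbb E\sum_{t\ge0}\gamma^t\tilde\varepsilon(Y_t)+\frac1\zeta\,\mathbb E\sum_{t<\sigma}\gamma^t\ell_s(Y_t).$$

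The middle term is at most $\delta(y)$, by comparison. Each of the other two is at most $\mathbb E\,G_s$. Averaging over $\rho$ gives

$$(1-\gamma)\,\mathbb E_\rho L^{\pi_s}\le\mathbb E_\rho\,\delta+2\bar G_s,\tag{A.7}$$

where $\bar G_s$ is the mean of $G_s$ over $\rho$ and the trajectory.

Finally, $e^{-r}\le1-r/2$ on $[0,1]$, so $\mathbb E\,e^{-G_s}\le e^{-\bar G_s/2}$. For the $N$ independent training copies $G_s^n$, Markov's inequality gives

$$\Pr\Big(\sum_{n=1}^NG_s^n\le\frac{N\bar G_s}2-\log\frac{|\mathcal F|}p\Big)\le\frac p{|\mathcal F|}.$$

By a union bound, with probability at least $1-p$, every $s\in\mathcal F$ has $\bar G_s\le\frac2N\sum_nG^n_s+\frac2N\log(|\mathcal F|/p)$. Substituting in (A.7) completes the proof. ∎
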